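# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR NEWTON-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

We prove a corrected form of Argyros's convergence theorem for Newton-like methods with a Hölder continuous derivative. If a suitable scalar majorant has a zero and the iterates stay in the domain, then convergence, the error bound and local uniqueness all follow by substitution in one inequality.

Examples show that the theorem is false as originally printed.

## INTRODUCTION

Let $F$ map part of a Banach space $E$ into a Banach space $\hat E$. We seek a solution of

$$F(x)=0 \tag{1}$$

by the iteration

$$x_{n+1}=x_n-L_{e_n}^{-1}F(x_n),\qquad n=0,1,2,\dots. \tag{2}$$

Here the bounded linear operator $L_m$ approximates $F'(x_m)$, while $e_0=0$ and $e_n\in\{e_{n-1},n\}$. Thus the operator is either kept or renewed at each step.

Dennis [**4**] analysed (2) for Lipschitz continuous $F'$. The basic result of Argyros [**2**, Theorem 1] extends this analysis to derivatives with Hölder exponent $p\in[0,1]$ and constant $c$. That statement cannot be proved verbatim, because it is false. It needs two kinds of correction.

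First, three facts used in its proof must be assumed: the majorant has a zero, the iterates stay in the domain, and a second majorant is non-positive at the uniqueness radius. Section 3 shows that none can be omitted.

Second, the leading coefficient of the majorant is too small when $c$ is small. Under the three assumptions we obtain all the conclusions for every $p$ and $c$, with $c$ replaced in that coefficient by $\max(c,2^{1-p}p)$. **The constants are therefore exactly the printed ones whenever $c\geqslant 2^{1-p}p$, and in particular whenever $c\geqslant1$.** The printed error bound fails when $c\leqslant p$, except for $c=p=1$. We do not locate the exact threshold between $p$ and $2^{1-p}p$.

Comparison with a scalar iteration is Kantorovich's idea [**9**]; see also [**10**], [**11**]. The closest argument to ours is the simplified proof of Kantorovich's theorem by Ferreira and Svaiter [**7**]. The residual bound $\|F(x_n)\|\leqslant f(t_n)$ and the two stages of our uniqueness proof appear there, for Newton's method with $p=1$. Their more general treatment [**8**] requires $f'$ to be convex, which fails here for $0<p<1$. The factor $2^{1-p}$ is not new for Newton's method, for which finer constants are also known [**1**], [**3**]. The case $e_n\equiv0$ is treated in [**6**].

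The simplification is as follows. In [**7**], separate arguments bound the scalar sequence, propagate the residual bound, prove uniqueness in a ball, and exclude solutions from an annulus. Here these are four substitutions in inequality (9). The proof in [**2**] also uses a third-order Taylor expansion, a bound on $\|L_n\|$, and Kantorovich's fixed point theorem. We need none of them. Our main theorem quotes only the mean value inequality.

## 1 PRELIMINARIES

Throughout, $D_0\subset E$ is closed and convex, and $x_0\in D_0$. The operator $F$ is defined near $D_0$ and is Fréchet-differentiable at each point of $D_0$. For some $c>0$ and $p\in[0,1]$ it satisfies

$$\|F'(x)-F'(y)\|\leqslant c\|x-y\|^p,\qquad x,y\in D_0. \tag{3}$$

We write $U$ and $\overline U$ for open and closed balls, take $0^0=1$, and put

$$s_n=\sum_{j=1}^n\|x_j-x_{j-1}\|.$$

The mean value inequality [**5**, (8.5.1)] is used in the following form.

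LEMMA 1. *Let $\psi:[0,1]\to\hat E$ and $\varphi:[0,1]\to\mathbb R$ be continuous, and differentiable on $(0,1)$ with $\|\psi'\|\leqslant\varphi'$. Then $\|\psi(1)-\psi(0)\|\leqslant\varphi(1)-\varphi(0)$.*

DEFINITION 1: A pair $(A,K)$ of non-negative numbers is *admissible* if

$$Au^p+cv^p\leqslant K(u+v)^p\qquad\text{for all }u,v\geqslant0. \tag{4}$$

This holds if $A=0$ and $K\geqslant c$. By concavity of $t^p$, it also holds if $K\geqslant2^{1-p}\max(A,c)$.

DEFINITION 2: Let $(A,K)$ be admissible, let $L_0$ be invertible, let $\eta\geqslant\|L_0^{-1}F(x_0)\|$, and let $b$ and the numbers $d_{e_n}$ be positive. Set

$$f(t)=\frac{K}{p+1}t^{p+1}-bt+d_0\eta, \tag{5}$$

$$t_0=0,\qquad t_{n+1}=t_n+\frac{f(t_n)}{d_{e_n}}. \tag{6}$$

The *majorant conditions* are the following.

**(C1)** The function $f$ has a zero in $[0,\infty)$. The least such zero is denoted by $r$.

**(C2)** Whenever $e_m=m$, $x_0,\dots,x_m\in D_0$ and $s_m\leqslant r$, the operator $L_m$ is invertible and

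$$\|L_m^{-1}\|\leqslant d_m^{-1},\qquad \|F'(x_m)-L_m\|\leqslant d_m-b+As_m^p. \tag{7}$$

**(C3)** Every iterate that lies in $\overline U(x_0,r)$ lies in $D_0$.

Since $D_0$ is closed, (C3) holds in particular if $U(x_0,r)\subset D_0$.

## 2 MAIN CONVERGENCE RESULTS

PROPOSITION 1. *Assume (C1)–(C3). Then (2) and (6) are well defined, and for every $n$ we have $x_n\in D_0$, $t_n\leqslant r$ and*

$$\|x_{n+1}-x_n\|\leqslant t_{n+1}-t_n. \tag{8}$$

*Moreover, if $y\in D_0$ and $\|y-x_n\|\leqslant t-t_n$, then*

$$\|F(y)-L_{e_n}(y-x_{n+1})\|\leqslant f(t)+d_{e_n}(t-t_{n+1}). \tag{9}$$

*In particular, $\|F(x_{n+1})\|\leqslant f(t_{n+1})$.*

PROOF: The assertions $x_n\in D_0$, $t_n\leqslant r$ and (8) hold for $n=0$, because $t_1=\eta$. Suppose that they hold up to $n$, and put $m=e_n$.

Both sides of (9) vanish at $(y,t)=(x_n,t_n)$, by (2) and (6). We compare derivatives along the segment

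$$(x,\tau)=(1-\theta)(x_n,t_n)+\theta(y,t),\qquad 0\leqslant\theta\leqslant1.$$

By (8) we have $s_m\leqslant t_m$ and $\|x-x_m\|\leqslant\tau-t_m$. Hence (7), (3) and (4) give

$$\|F'(x)-L_m\|\leqslant d_m-b+At_m^p+c(\tau-t_m)^p\leqslant d_m+f'(\tau).$$

Since $\|y-x_n\|\leqslant t-t_n$, Lemma 1 yields (9).

Taking $(y,t)=(x_n,r)$ in (9) gives $0\leqslant d_m(r-t_{n+1})$. Thus $s_{n+1}\leqslant t_{n+1}\leqslant r$, so $x_{n+1}\in D_0$ by (C3), and (7) applies to $L_{e_{n+1}}$.

Taking $(y,t)=(x_{n+1},t_{n+1})$ gives $\|F(x_{n+1})\|\leqslant f(t_{n+1})$. Division by $d_{e_{n+1}}$ now proves (8) for $n+1$. ∎

THEOREM 1. *Assume (C1)–(C3), and let $\{d_{e_n}\}$ be bounded above.*

(a) *Iteration (2) converges to a solution $x^\star\in D_0\cap\overline U(x_0,r)$ of (1), and*

$$\|x_{n+1}-x^\star\|\leqslant r-t_n-d_{e_n}^{-1}f(t_n),\qquad n=0,1,2,\dots. \tag{10}$$

(b) *Every other solution $y\in D_0$ satisfies $\|y-x_0\|>r$ and $f(\|y-x_0\|)\geqslant0$.*

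(c) *Suppose also that $\|F'(x_0)-L_0\|\leqslant\delta d_0$ with $\delta<1$, and that*

$$\bar f(t)=\frac{c}{p+1}t^{p+1}-(1-\delta)d_0t+d_0\eta$$

*has a least non-negative zero $r'$, with $U(x_0,r')\subset D_0$. Then $\|x^\star-x_0\|\leqslant r'$, and (b) also holds with $\bar f,r'$ in place of $f,r$. In particular, if $R\geqslant r'$ and $\bar f<0$ on $(r',R)$, then $D_0\cap U(x_0,R)$ contains no solution other than $x^\star$.*

PROOF: (a) The sequence $\{t_n\}$ is nondecreasing and bounded by $r$. Hence $f(t_n)=d_{e_n}(t_{n+1}-t_n)\to0$, and so $t_n\to r$. By (8), $\{x_n\}$ converges to some $x^\star\in D_0$ with $\|x_n-x^\star\|\leqslant r-t_n$ for all $n$. This gives (10). Since $\|F(x_{n+1})\|\leqslant f(t_{n+1})\to0$, we have $F(x^\star)=0$.

(b) Let $y\in D_0$ be a solution, and put $\rho=\|y-x_0\|$. By (9) and (7),

$$\|y-x_n\|\leqslant t-t_n\quad\Longrightarrow\quad\|y-x_{n+1}\|\leqslant t-t_{n+1}+d_{e_n}^{-1}f(t).$$

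If $\rho\leqslant r$, take $t=r$. Induction gives $\|y-x_n\|\leqslant r-t_n\to0$, so $y=x^\star$. In any case, taking $n=0$ and $t=\rho$ gives

$$\rho-t_1\leqslant\|y-x_1\|\leqslant\rho-t_1+d_0^{-1}f(\rho),$$

so $f(\rho)\geqslant0$.

(c) Parts (a) and (b) also apply to the iteration with $e_n\equiv0$, taking $(A,K)=(0,c)$ and $b=(1-\delta)d_0$. Its majorant is $\bar f$, so it suffices to show that its limit $z$ equals $x^\star$. Otherwise (a) and (b), applied to both iterations, would give

$$r<\|z-x_0\|\leqslant r'<\|x^\star-x_0\|\leqslant r.\qquad ∎$$

We now insert the constants of [**2**].

COROLLARY 1. *Let $a\geqslant 2/(p(p+1))$ if $p>0$, and $a\geqslant1$ if $p=0$. Then*

$$A=ap,\qquad K=a\max(c,2^{1-p}p) \tag{11}$$

*is an admissible pair, and so may be used in Theorem 1. We have $K=ac$ if $c\geqslant2^{1-p}p$, and in particular if $c\geqslant1$.*

PROOF: If $p=0$, then $A=0$ and $K\geqslant c$. If $p>0$, then $2^{1-p}p\leqslant(2-p)p\leqslant1$. Thus $a\geqslant1/p\geqslant2^{1-p}$, and $K\geqslant2^{1-p}\max(A,c)$. ∎

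Take $A=ap$, $K=ac$ and $\eta=\|L_0^{-1}F(x_0)\|$. Our (7) is then (4)–(5) of [**2**], our $f$ and $\bar f$ are its (6) and (9), and our (10) is its (11). The radii $r,r',R$ are called $r_0,r_0',r_1'$ there, apart from the trivial case $F(x_0)=0$. The uniqueness hypothesis in [**2**] is that $r'$ is the only zero of $\bar f$ in $[r',R]$, and its proof also uses $\bar f(R)\leqslant0$. Together these imply the sign condition in (c).

One might suspect that $ap$ in [**2**, (5)] is a misprint, and Theorem 1 covers both natural alternatives. If $A=apc$, the printed value $K=ac$ is admissible for every $c$, by the calculation above. If $A=ac$, as in [**2**, (8)], then $K=2^{1-p}ac$ is admissible. Example 1 below shows that $K=ac$ fails under this last reading when $0<p<1$.

The second theorem of [**2**], corrected in the same way, amounts to a way of checking (C2).

THEOREM 2. *Let $p>0$, $\|L_0^{-1}\|\leqslant\beta$, $\gamma\geqslant0$ and $\delta_n\leqslant\delta_0$. Suppose that*

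$$\|L_{e_n}-F'(x_n)\|\leqslant\delta_n+\gamma s_n^p$$

*whenever $x_0,\dots,x_n\in D_0$. Choose an admissible pair with $A\geqslant2\gamma+c$, and take*

$$0<b\leqslant\beta^{-1}-3\delta_0,\qquad d_n=\beta^{-1}-\delta_0-\delta_n-(\gamma+c)s_n^p.$$

*If (C1) and (C3) hold and $2\delta_0+(\gamma+c)r^p<\beta^{-1}$, then Theorem 1 applies.*

PROOF: For $m$ as in (C2) we have $d_m>0$. Passing through $F'(x_m)$ and $F'(x_0)$ gives

$$\|L_m-L_0\|\leqslant\delta_m+(\gamma+c)s_m^p+\delta_0=\beta^{-1}-d_m.$$

Hence $d_m\leqslant\beta^{-1}$, and the Neumann series shows that $L_m$ is invertible with $\|L_m^{-1}\|\leqslant d_m^{-1}$. Finally,

$$d_m-b+As_m^p\geqslant2\delta_0-\delta_m+\gamma s_m^p\geqslant\delta_m+\gamma s_m^p,$$

which proves (7). ∎

## 3 ERROR ANALYSIS AND EXAMPLES

The examples below are not used in the proofs. They show why the statement in [**2**] has to be corrected. In each, $E=\hat E=\mathbb R$, $e_n=n$, $b=1$ and $\eta=|L_0^{-1}F(x_0)|$. Unless stated otherwise, $D_0=\mathbb R$.

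EXAMPLE 1: *The leading coefficient.* Let $0<p\leqslant1$ and $A\geqslant K\geqslant c$, with $A>K$ if $p=1$. We show that (10) can fail although every hypothesis except (4) holds. This covers the printed pair $(ap,ac)$ for $c\leqslant p$, apart from $c=p=1$. It also covers the pair $(ac,ac)$ for $p<1$.

Take

$$F(x)=x+\frac{c}{1+p}x|x|^p,\qquad L_n=F'(x_n)=1+c|x_n|^p,\qquad d_n=1-As_n^p,$$

and let $x_0=\varepsilon>0$ be small. Then (3) holds, and

$$x_{n+1}=\frac{cp}{1+p}\cdot\frac{x_n^{1+p}}{1+cx_n^p}.$$

So $x_n$ decreases to $x^\star=0$, and $x_2\sim C\varepsilon^{(1+p)^2}$ as $\varepsilon\to0$, with $C>0$. Since $s_n<\varepsilon$, we have $0<d_n\leqslant1\leqslant L_n$, and (7) holds.

Next, $t_1=s_1\sim\varepsilon$ and $f(2t_1)<0$. Thus $r$ exists, $t_1<r<2t_1$, and

$$r-t_1=\frac{Kr^{1+p}}{1+p}=O(\varepsilon^{1+p}).$$

With $\delta=0$ we have $\bar f\leqslant f$, so $\bar f$ has a zero as well. From (6),

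$$d_1(r-t_2)=\int_{t_1}^r(K\tau^p-At_1^p)\,d\tau\leqslant(Kr^p-At_1^p)(r-t_1).$$

If $A>K$, this is negative for small $\varepsilon$. If $A=K$ and $p<1$, then

$$r^p-t_1^p\leqslant pt_1^{p-1}(r-t_1)=O(\varepsilon^{2p}),$$

so $r-t_2=O(\varepsilon^{1+3p})$, while $(1+p)^2<1+3p$. In both cases $|x_2-x^\star|>r-t_2$ for small $\varepsilon$, contrary to (10).

The proof of [**2**, Proposition 1] uses $f'''\geqslant0$, whereas $f'''<0$ when $0<p<1$.

EXAMPLE 2: *A zero of $\bar f$ cannot replace (C1).* Let $p>0$, and let $c>0$ be arbitrary. Take

$$F(x)=x,\qquad x_0=2\varepsilon,\qquad L_0=d_0=2,\qquad \delta=\tfrac12,$$

so that $x_1=\varepsilon$. For $n\geqslant1$ take $L_n=d_n=\frac12$. Then (7) holds for every index with $A=ap$ and $a=1/(p\varepsilon^p)$.

For small $\varepsilon$ we have $a\geqslant2/(p(p+1))$, and $\bar f$ has a positive zero. So the printed convergence hypotheses of [**2**, Theorem 1] all hold. Nevertheless $x_{n+1}=-x_n$ for $n\geqslant1$, and the iteration does not converge.

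EXAMPLE 3: *The inclusion $U(x_0,r')\subset D_0$ cannot replace (C3).* Keep $F,x_0,L_0,d_0,\delta$ from Example 2, and take

$$p=c=1,\qquad a=A=K=8,\qquad L_1=d_1=1-4\varepsilon,\qquad D_0=\overline U(x_0,r').$$

For small $\varepsilon$, condition (C1) holds, (7) holds for $m=0,1$, and $r'=2\varepsilon+2\varepsilon^2+O(\varepsilon^3)$. But $x_2=-4\varepsilon^2/(1-4\varepsilon)$ lies outside $D_0$. If $F$ is restricted to a small neighbourhood of $D_0$, then $x_3$ is undefined.

EXAMPLE 4: *Uniqueness needs the sign condition.* Take $p=c=a=A=K=1$, $x_0=0$, $L_n=d_n=1$, $\delta=0$ and

$$F(x)=-\tfrac12\bigl(\max(1-x,0)\bigr)^2.$$

The iterates increase in $[0,1)$, and $|F'(x_n)-L_n|=x_n=s_n$, so (7) holds. The function $f=\bar f=\frac12(1-t)^2$ has the single zero $r'=1$, yet every $x\geqslant1$ solves (1). It is therefore not enough that $r'$ be the only zero of $\bar f$ in $[r',R]$.
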